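# Diachronic Stability Is Undecidable for Triggering Learners, with a Convergence Theorem for Learners Without Greediness

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick proposed judging a theory of grammar and acquisition by the language changes it predicts. We ask when these predictions can be worked out, in their model of an infinite population with discrete generations. For their learner, the Triggering Learning Algorithm (TLA), there is no general method. Given a parametric system, rational sentence frequencies and a finite maturation time, it is undecidable whether an initially homogeneous language will ever lose a parameter setting. This holds even when every sentence displays one parameter unambiguously and every grammar is acquired from its own speakers with probability at least 0.99. The construction uses many parameters and specially chosen, nonuniform frequencies.

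The situation is different if the TLA's greediness clause is deleted, or if Yang's variational learner is used. Take any finite family of three or more languages, none contained in another, and unlimited maturation time. Then all mixed populations converge to the same equilibrium, and an explicit inequality tells whether one grammar wins or all coexist. Outside a borderline case, convergence persists for all sufficiently long finite maturation times.

## 1 Introduction: Learnability & the Prediction of Language Change

A theory of language must explain how children acquire the grammar of their community. Niyogi and Berwick (1997) observed that any such theory also makes historical predictions. Children hear finitely many sentences, some children misconverge, and their speech becomes the evidence for the next generation. Grammars, sentence frequencies and a learning algorithm together determine a dynamical system. Alongside learnability there is therefore an *evolutionary criterion*: a theory should predict the changes that occurred, such as the loss of Verb second in French.

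Learnability is easy to test for a finite system with a memoryless learner, since it is a question about paths in a Markov chain (Niyogi and Berwick, 1996). Much less is known about testing the evolutionary criterion. Niyogi and Berwick analyzed two grammars and simulated larger systems. They left open how complicated the larger systems can be and what their fixed points are. Niyogi (2006) studied bifurcations in many particular models. Yang (2000) determined the winner of a competition between two grammars under variational learning. Kauhanen (2019) found that three grammars can coexist under that learner. He analyzed three special families of three-grammar systems and left the general case open.

We show that the answer can turn on one clause of the learning algorithm: whether a child checks a new hypothesis against the current sentence before adopting it. Our results are as follows.

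1. **Without the check, the outcome is explicit.** Suppose there are at least three languages, none contained in another, and maturation time is unlimited. Each grammar has an index $R_j$, computed from sentence frequencies. A grammar with $R_j\le1$ eliminates all others from any mixed population. If there is no such grammar, all mixed populations tend to one state in which every grammar survives (Theorem 1). If no index equals 1, convergence also holds for long finite maturation times (Theorem 2).

2. **With the check, any finite history can occur.** With enough independent parameters, suitable frequencies and long maturation, TLA learners reproduce any finite record of parameter shares to any accuracy (Theorem 3 and Corollary 1).

3. **With the check, stability is undecidable.** Let everyone initially speak one language, and let misconvergence be the only source of change. No algorithm, given the system, its frequencies and its maturation time, can tell whether every parameter setting will always be kept by 99 percent of speakers or one will eventually be lost by 99 percent (Theorem 4).

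Complicated behavior is known in neighboring models. Mitchener and Nowak (2004) found chaos in language dynamics with communicative fitness. Undecidability or noncomputability is known for sigmoidal networks (Kilian and Siegelmann, 1996), polynomial flows on spheres (Cardona, Miranda and Peralta-Salas, 2022), polynomial maps (arXiv:2612.22225) and replicator dynamics (Andrade, Frongillo and Piliouras, 2023; Hirota, 2026). Our problem has constraints of its own. The learner is fixed, there is no fitness, and speakers can utter only sentences of their own language. Moreover, the computation must be started by the rare errors of a homogeneous population and must survive those errors in every later generation.

## 2 The Model

### 2.1 Grammars, Sentence Distributions, Update Rule

There are finitely many grammars. Speakers of grammar $i$ draw sentences from a distribution $P_i$ that gives positive probability to exactly the sentences of their language $L_i$. A *population* is a distribution $p$ on the grammars. It is *homogeneous* if it is a vertex $e_j$ of the simplex, and *mixed* otherwise.

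Each child starts with a uniformly random hypothesis and hears $N$ independent sentences from $\sum_i p_iP_i$. The number $N$ is the *maturation time*. The distribution of the child's final hypothesis is the next population. For $N=\infty$ we take the limit of these distributions.

### 2.2 Greedy and Blind Learners

**The TLA** (Gibson and Wexler, 1994). Grammars are vectors of $n$ binary parameters. A child whose hypothesis parses the current sentence keeps it. Otherwise the child picks a parameter uniformly at random and flips it, provided that the resulting grammar parses the sentence. This proviso is called *greediness*.

**Blind learners.** Fix an irreducible doubly stochastic matrix $Q$ on the grammars. A blind learner keeps hypothesis $i$ after a success, and moves to $j$ with probability $Q_{ij}$ after a failure. The TLA without greediness is blind. So is the learner that guesses afresh after each failure.

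Write
$$A_{ij}=P_j(L_j\setminus L_i),\qquad c_i(p)=\sum_jA_{ij}p_j .$$
Thus $c_i(p)$ is the failure rate of grammar $i$ in population $p$. A blind learner is a Markov chain with matrix
$$T(p)=I-\operatorname{diag}(c(p))\,(I-Q).$$
With $K$ grammars, its update rule is $F_N(p)=K^{-1}\mathbf 1^{\mathsf T}T(p)^N$.

*Remark.* Yang's variational learner keeps a vector $\pi$ of weights and tries grammar $k$ with probability $\pi_k$. It moves $\pi$ a fraction $\gamma$ of the way toward $e_k$ after a success, and toward the uniform distribution on the other grammars after a failure (Narendra and Thathachar, 1989). The expected new vector is $\pi T(p)$, where
$$Q=(1-\gamma)I+\gamma(\mathbf 1\mathbf 1^{\mathsf T}-I)/(K-1).$$
Adults speak according to their weights, so only mean weights matter. The population therefore has exactly the update rule of a blind learner, for every $N$ and every $\gamma\in(0,1]$.

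## 3 Language Change with Blind Learners

Throughout this section $K\ge3$ and no language is contained in another. Hence $A_{ii}=0$ and $A_{ij}>0$ for $i\ne j$. In particular, $c_i(p)=0$ only when $p=e_i$.

**Lemma 1** *As $N\to\infty$, $F_N$ converges in $C^1$ on the simplex, locally uniformly in $A$, to*
$$F_i(p)=\frac{\prod_{k\ne i}c_k(p)}{\sum_j\prod_{k\ne j}c_k(p)}. \tag{1}$$
*The map $F$ fixes the vertices. It sends every other $p$ to the interior point with coordinates proportional to $1/c_i(p)$.*

*Proof.* At most one $c_i$ vanishes, so $F$ is smooth, and the last two assertions follow. The product $F_ic_i$ does not depend on $i$, so $F(p)$ is stationary for $T(p)$.

If $p=e_j$, state $j$ is absorbing and can be reached from every state. Otherwise the chain is irreducible. It is then also aperiodic, since $c_i\le1-p_i<1$ for some $i$. In both cases $S=T-\mathbf 1F$ has spectral radius below 1, and $T^N=\mathbf 1F+S^N$. By compactness, $\|S^N\|\le C\alpha^N$ uniformly, for some $\alpha<1$. By the product rule, the first derivatives of $S^N$ are $O(N\alpha^{N-1})$. ∎

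### 3.1 Unlimited Maturation Time

Define the *index* of grammar $j$ by
$$R_j=\sum_{i\ne j}\frac{A_{ji}}{A_{ij}} .$$
Each term compares how often $j$ fails on a rival's speech with how often the rival fails on the speech of $j$. Near $e_j$, equation (1) gives, for $i\neq j$,
$$F_i(p)=\frac{c_j(p)}{A_{ij}}+O(|p-e_j|^2),\qquad c_j(F(p))=R_j\,c_j(p)+O(|p-e_j|^2). \tag{2}$$
On the simplex, $c_j(p)$ lies between two positive multiples of $|p-e_j|$.

For interior populations we use Hilbert's projective metric,
$$d_H(p,q)=\max_{i,k}\log\frac{p_iq_k}{p_kq_i}.$$
Its use for positive maps goes back to Birkhoff (1957), and Franklin and Lorenz (1989) apply it to the closely related iteration for matrix scaling. The limit point argument below is Edelstein's (1962).

**Theorem 1** *Consider a blind learner with $N=\infty$ and $K\ge3$ languages, none contained in another.*

*(a) For distinct interior populations, $d_H(F(p),F(q))<d_H(p,q)$.*

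*(b) At most one grammar has $R_j\le1$. If one does, every mixed population converges to $e_j$.*

*(c) If every $R_j>1$, there is exactly one mixed fixed point. It is the interior population at which $p_ic_i(p)$ is independent of $i$, and every mixed population converges to it.*

*Proof.* (a) Let $m<m'$ be the least and greatest of the ratios $r_k=p_k/q_k$. The ratio $c_i(p)/c_i(q)$ is an average of the $r_k$ with $k\ne i$, with positive weights. It therefore lies in $[m,m']$. If it equaled $m$ for $i$ and $m'$ for $i'$, any $k\notin\{i,i'\}$ would have $r_k=m=m'$. So the two extremes are not both attained. Taking reciprocals and normalizing does not change $d_H$.

(b) If $R_j\le1$, each of its $K-1\ge2$ terms is below 1. Every other index contains the reciprocal of one of these terms, and so exceeds 1.

Put $V(p)=c_j(p)/p_j$. For interior $p$ and $i\neq j$ we have $c_i(p)>A_{ij}p_j$, and therefore
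$$V(F(p))=\sum_{i\ne j}A_{ji}\frac{c_j(p)}{c_i(p)}<R_jV(p)\le V(p).$$
A mixed trajectory is interior after one step, and from then on $V$ decreases. A bound on $V$ keeps $p_j$ away from zero. Thus $V$ is continuous at every limit point and has the same value at all of them. The set of limit points is mapped into itself by $F$. A limit point $\bar p\ne e_j$ would be mixed, so $V(F^2(\bar p))<V(F(\bar p))$, a contradiction.

(c) Suppose that all limit points of a mixed trajectory were vertices. The vertices are fixed and $F$ is continuous, so the trajectory could not jump between small neighborhoods of different vertices. It would converge to one vertex $e_j$. But by (2) the positive quantity $c_j$ increases near $e_j$. Hence there is a mixed limit point, and its image $\bar p$ is an interior limit point.

By (a), the distance between successive generations decreases to a limit. By continuity this limit equals both $d_H(\bar p,F(\bar p))$ and $d_H(F(\bar p),F^2(\bar p))$. Part (a) now forces $F(\bar p)=\bar p$, and shows that there is no other interior fixed point. The distance from the trajectory to $\bar p$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. The description of $\bar p$ follows from (1). ∎

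*Remark 1.* For two grammars, $R_1<1$ is the winning condition of Niyogi and Berwick and of Yang. With more grammars, beating each rival separately is not enough, because the terms of $R_j$ add. For Kauhanen's quasi-Babelian systems, $R_1=1$ recovers his threshold at advantage ratio 2.

*Remark 2.* Part (a) makes a prediction that needs no knowledge of the frequencies. The largest change per generation in the log-odds of one grammar against another can never increase. In that sense, change under these learners cannot accelerate.

### 3.2 Finite Maturation Time

Let $p^*$ be the common limit in Theorem 1.

**Theorem 2** *For the same learners and languages, suppose that no $R_j$ equals 1. For all sufficiently large $N$, the map $F_N$ has a fixed point that attracts every trajectory other than a constant homogeneous one. These fixed points tend to $p^*$. The threshold for $N$ is locally uniform in $A$.*

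*Proof.* By Lemma 1 it suffices to treat any self-map $G$ of the simplex that is sufficiently $C^1$-close to $F$.

First, $DF(p^*)$ has spectral radius below 1. If $p^*=e_j$, then by (2) it has rank one, with nonzero eigenvalue $R_j<1$. If $p^*$ is interior, use the coordinates $\log p_i$ modulo constants. The derivative is induced by $-J$, where $J_{ik}=A_{ik}p^*_k/c_i(p^*)$. The matrix $J$ is stochastic and $J^2$ is positive, so its eigenvalues on the quotient have modulus below 1.

In a suitable norm, then, $\|DF\|$ is bounded below 1 on a closed ball $U$ about $p^*$, taken relative to the simplex. Every nearby $G$ is a contraction of $U$ into itself, with fixed point near $p^*$.

Next let $e_j\ne p^*$, so that $R_j>1$, and fix $\alpha\in(1,R_j)$. Integrate the derivative of $c_j\circ G$ along the segment from $e_j$ to $p$. By (2), there is a small open ball $U_j$ about $e_j$ on which every nearby $G$ satisfies
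$$c_j(G(p))\ge c_j(G(e_j))+\alpha\,c_j(p)\ge\alpha\,c_j(p).$$
A trajectory in $U_j$ must therefore leave it, unless it is constantly $e_j$. If the balls are small, it leaves into the compact complement $X$ of their union.

By Theorem 1 and compactness, some iterate $F^m$ maps $X$ into the relative interior of $U$. The same holds for $G^m$ when $G$ is close to $F$. ∎

## 4 Language Change with Triggering Learners

### 4.1 The Switchboard

We now restore greediness and use the simplest parametric theory. The *switchboard* with $n$ parameters has grammars $g\in\{0,1\}^n$ and $2n$ sentences $s_{j,v}$, with
$$L_g=\{s_{1,g_1},\dots,s_{n,g_n}\}.$$
Each sentence displays the value of one parameter. On hearing $s_{j,v}$, the TLA in effect overwrites parameter $j$ with $v$ with probability $1/n$, and otherwise does nothing.

Every grammar is learnable. If each sentence of $L_g$ has frequency at least $\beta$, a child in the homogeneous population of $g$ fails to acquire $g$ with probability at most
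$$n(1-\beta/n)^N. \tag{3}$$

The only thing we shall choose is how often speakers use their sentences. Divide the parameters into $d$ blocks of size $D$, and let $z_k(g)$ be the fraction of ones in block $k$. A *usage rule* is a function
$$f:\{0,\tfrac1D,\dots,1\}^d\to[0,1]^d$$
with $f_k(z)=z_k$ when $z_k\in\{0,1\}$, and $0<f_k(z)<1$ otherwise. A speaker of $g$ produces a sentence in three steps.

1. Choose a block $k$ uniformly.
2. Choose $v=1$ with probability $f_k(z(g))$, and $v=0$ otherwise.
3. Choose uniformly a parameter $j$ in block $k$ with $g_j=v$, and say $s_{j,v}$.

The conditions on $f$ ensure that the support of $P_g$ is exactly $L_g$.

Call a population *balanced* if it is invariant under permutations of the parameters within each block. Its *profile* is $y=\sum_gp_gf(z(g))$. Put
$$\ell_N=(1-n^{-2})^N .$$

**Lemma 2** *If a population is balanced with profile $y$, the next generation is balanced. In it, each parameter of block $k$ equals 1 with probability $(1-\ell_N)y_k+\ell_N/2$. Its profile is $(B_Nf)(y)$, where $B_N$ is a linear map with rational matrix from functions on the grid to polynomials of degree at most $D$ in each variable. As $N\to\infty$, this matrix tends to that of the Bernstein operator*
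$$(B_\infty f)(y)=\sum_{i\in\{0,\dots,D\}^d} f(i/D)\prod_k\binom D{i_k}y_k^{i_k}(1-y_k)^{D-i_k}.$$
*If $f_k$ depends only on $z_k$, then $B_Nf_k$ depends only on $y_k$.*

*Proof.* For $j$ in block $k$, symmetry shows that $s_{j,1}$ and $s_{j,0}$ are heard with probabilities $y_k/n$ and $(1-y_k)/n$. The displayed parameter is therefore uniform, whatever $y$ is. The set $O$ of parameters overwritten at least once has a permutation-invariant rational distribution that does not depend on $y$. A given parameter lies outside $O$ with probability $\ell_N$.

Given $O$, the final values are independent. A parameter in block $k$ has mean $y_k$ if it lies in $O$, and mean $1/2$ otherwise. Taking the expectation of $f(z)$ defines $B_Nf$. All the assertions follow, since the probability that $O$ contains every parameter tends to 1. ∎

### 4.2 Which Update Rules Occur

Call a smooth map $\Phi$ on $[0,1]^d$, or on a relatively open part of it, *admissible* if
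$$\Phi_k(y)=y_k+y_k(1-y_k)\Psi_k(y),$$
where $\Psi_k$ is smooth and both $1+(1-y_k)\Psi_k$ and $1-y_k\Psi_k$ are positive. These two functions are $\Phi_k/y_k$ and $(1-\Phi_k)/(1-y_k)$. On the open cube, admissibility says only that the values lie in the open cube.

The identity is admissible, and the condition is convex. Admissible maps $\Phi^B$ given near finitely many disjoint compact boxes $B$ can therefore be *glued* into the admissible map
$$\mathrm{id}+\sum_B\psi_B\,(\Phi^B-\mathrm{id}).$$
Here the $\psi_B$ are smooth cutoffs with small disjoint supports, each equal to 1 near its box.

**Theorem 3** *Let $\Phi$ be an admissible polynomial map with rational coefficients, and let $Z_1,\dots,Z_d$ be finite sets of rationals in $(0,1)$. For every sufficiently large $D$:*

*(a) There is a rational usage rule $f$ with $B_\infty f=\Phi$. If $\Phi_k$ depends only on $y_k$, then $f_k$ depends only on $z_k$.*

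*(b) For all large $N$ there are rational usage rules $f^N$, tending to $f$, such that $B_Nf^N_k-\Phi_k$ and its derivative in $y_k$ vanish whenever $y_k\in Z_k$. If $Z_k$ is empty, $f^N_k=f_k$.*

*Proof.* (a) The operator $B_\infty$ is a bijection onto the polynomials of degree at most $D$ in each variable. Let $f=B_\infty^{-1}\Phi$, the array of Bernstein coefficients of $\Phi$. Restriction to the faces gives $f_k=z_k$ when $z_k\in\{0,1\}$. The assertion about dependence follows from uniqueness.

The $i$th Bernstein coefficient of $y^m$ is $\binom im/\binom Dm=(i/D)^m+O(1/D)$. This yields the classical fact that a polynomial positive on the cube has positive Bernstein coefficients once all the degrees are large. Apply it to $\Phi_k/y_k$, with degree $D-1$ in $y_k$ and $D$ in the other variables. Multiplying by $y_k$ shows that $f_k>0$ when $z_k>0$. The same argument for $(1-\Phi_k)/(1-y_k)$ shows that $f_k<1$ when $z_k<1$.

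(b) Let $\mathcal V_k$ be the space of grid functions that vanish when $z_k\in\{0,1\}$. For $v\in\mathcal V_k$, let $\Lambda_Nv$ list the restrictions of $B_Nv$ and $\partial_kB_Nv$ to the hyperplanes $y_k\in Z_k$. This is a list of $2|Z_k|$ polynomials of degree at most $D$ in each remaining variable.

The space $B_\infty\mathcal V_k$ consists of all multiples of $y_k(1-y_k)$ within the degree bound. By Hermite interpolation in $y_k$, the map $\Lambda_\infty$ is onto when $D\ge2|Z_k|+1$. Fix a rational right inverse $\Gamma$. Then $\Lambda_N\Gamma$ tends to the identity.

Let $\Delta_N$ be the corresponding list for $\Phi_k-B_Nf_k$. It tends to zero. Set
$$f_k^N=f_k+\Gamma(\Lambda_N\Gamma)^{-1}\Delta_N .$$
This gives the required identities. The correction is rational, tends to zero and vanishes on the two faces, so $f^N$ is a usage rule for large $N$. ∎

Part (b) says that the effect of misconvergence can be canceled exactly on prescribed hyperplanes.

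**Corollary 1** *Let $x(1),\dots,x(m)\in[0,1]^d$ and $\varepsilon>0$. There are a switchboard, sentence frequencies and an initial population such that, under the TLA with any sufficiently long maturation time, the shares of $d$ designated parameters in generation $t$ are within $\varepsilon$ of $x(t)$ for $1\le t\le m$.*

*Proof.* Perturb the points so that they are distinct and interior. By gluing constant maps, obtain an admissible map sending $x(t)$ to $x(t+1)$ for $t<m$. Approximate its functions $\Psi_k$ by rational polynomials and apply Theorem 3(a). Some mixture of grammars that are constant on each block has profile $x(1)$, and every such mixture is balanced. Take it as generation 0. Lemma 2 and continuity complete the proof. ∎

## 5 The Case of an Isolated Language

We come to the main result. Every member of generation 0 speaks the grammar $\mathbf 0=(0,\dots,0)$, and there is no contact with other communities.

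**Theorem 4** *Fix a rational $\varepsilon\in(0,1/3)$. From any Turing machine one can compute a switchboard, rational sentence frequencies and a finite maturation time $N$ such that, under the TLA:*

*(a) Every grammar is acquired from its own homogeneous population with probability at least $1-\varepsilon$.*

*(b) If the machine never halts on the empty tape, then in every generation descended from $\mathbf 0$, each parameter keeps its original value in at least a fraction $1-\varepsilon$ of speakers.*

*(c) If the machine halts, then from some generation on, the first parameter keeps its original value in at most a fraction $\varepsilon$ of speakers.*

*Consequently no algorithm distinguishes outcome (b) from outcome (c), even among systems satisfying (a).*

The proof uses four blocks. Three carry a computation, and the fourth decides when it begins.

### 5.1 A Computation That Tolerates Approximation

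A *fraction program* is a finite list of positive rationals $\rho_1,\dots,\rho_m$. It repeatedly replaces a positive integer $x$ by $\rho_ix$, for the first $i$ that gives an integer. It halts if there is no such $i$. We use Conway's (1987) theorem: from a Turing machine one can compute a fraction program and an input $x_0$ on which it halts exactly when the machine halts on the empty tape.

We store integers as exponentially small displacements, and prevent errors from accumulating by repeatedly emptying each register. Both devices appear in Kilian and Siegelmann (1996).

Let $M\ge2$ be a common denominator of the $\rho_i$. Put $\lambda=2^{-M}$ and $a=\varepsilon/4$. On $[0,1]^3$ use the coordinates
$$b=y_1,\qquad u_2=1-y_2/a,\qquad u_3=1-y_3/a .$$
Register $k\in\{2,3\}$ *holds $x$ with error at most $\xi$* if $|\log(2u_k/\lambda^x)|\le\xi$.

The coordinate $b$ carries a control state. Each state $\sigma$ other than $\mathsf{halt}$ has a source register $s$, a receiving register $r$, a rate $\rho$, a successor $\sigma^+$ and an exit $\sigma^*$:

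| $\sigma$ | $s$ | $r$ | $\rho$ | $\sigma^+$ | $\sigma^*$ |
|---|---|---|---|---|---|
| $\mathsf{copy}_j$, $j\in\mathbb Z/M$ | 2 | 3 | 1 | $\mathsf{copy}_{j+1}$ | $\mathsf{mult}_i$ or $\mathsf{halt}$ |
| $\mathsf{mult}_i$ | 3 | 2 | $\rho_i$ | $\mathsf{mult}_i$ | $\mathsf{copy}_0$ |

The exit of $\mathsf{copy}_j$ is $\mathsf{mult}_i$ if the program applies $\rho_i$ to integers congruent to $j$. It is $\mathsf{halt}$ if no fraction applies. Each $\lambda^\rho$ is rational and at most $1/2$.

Choose disjoint closed intervals $I_\sigma$ of positive length, with rational endpoints and midpoints $b_\sigma$. Place $I_{\mathsf{halt}}$ in $(1-a,1)$ and the others in $(a,2a)$. Define a map $H$ on the following disjoint *machine boxes*, where $\sigma\ne\mathsf{halt}$.

- **Run:** $b\in I_\sigma$, $\ 0\le u_s\le\frac34\lambda$, $\ 0\le u_r\le\frac34$. Here $(b,u_s,u_r)\mapsto(b_{\sigma^+},\,u_s/\lambda,\,\lambda^\rho u_r)$.
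- **Exit:** $b\in I_\sigma$, $\ \frac14\le u_s\le\frac34$, $\ 0\le u_r\le\frac34$. Here $(b,u_s,u_r)\mapsto(b_{\sigma^*},\,\frac12,\,u_r)$.
- **Halt:** $b\in I_{\mathsf{halt}}$, $\ 0\le u_2,u_3\le\frac34$. Here $(b,u_2,u_3)\mapsto(b_{\mathsf{halt}},\,u_2/2,\,u_3/2)$.

Call $G$ an *$\eta$-copy* of $H$ if the difference $E=G-H$ satisfies three conditions on the machine boxes.

(i) All partial derivatives of $E$ of order at most 2, including order 0, are bounded by $\eta$.

(ii) $E_k=0$ when $u_k=0$, for $k=2,3$.

(iii) $E_1=\partial_2E_2=\partial_3E_3=0$ at each point $o_\sigma=(b_\sigma,0,0)$ with $\sigma\ne\mathsf{halt}$.

A *starting point for $x$* has $b\in I_{\mathsf{copy}_0}$, with registers 2 and 3 holding $x$ and $0$, each with error at most $1/20$.

**Lemma 3** *For sufficiently small $\eta>0$, independent of $x\ge1$, the following holds. Under any sequence of $\eta$-copies, the trajectory of a starting point for $x$ stays in the machine boxes. It enters the Halt box if and only if the program halts on $x$, and it then remains there.*

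*Proof.* Changing between $y$ and $(b,u_2,u_3)$ alters $\eta$ by a bounded factor, so we work in the latter coordinates. Let $\mu$ be the least of the numbers $\lambda^\rho$.

In a Run box put $\delta=|b-b_\sigma|+u_2+u_3$. By (i) and (iii), $|E_1|\le\eta\delta$ and $|\partial_kE_k|\le\eta\delta$. Integrating from $u_k=0$ and using (ii), we obtain
$$|E_1|\le\eta\delta,\qquad |E_k|\le\eta\,\delta\,u_k\quad(k=2,3). \tag{4}$$

Consider one transfer between registers. Suppose that at time 0 we have $b\in I_\sigma$, the source holds an integer $x\ge1$ with error at most $1/10$, and the receiver holds 0 with error at most $1/20$. We claim that at each time $t\le x$:

- the control lies in the interval of the $t$th successor of $\sigma$;
- the source holds $x-t$ and the receiver holds $\rho t$;
- each error bound has grown by at most $1/40$.

Assume this up to a time $t<x$. All errors so far are below $1/5$, and $e^{1/5}/2<3/4$, so all points so far lie in Run boxes. At time $t'\le t$ we have $u_2+u_3\le\lambda^{x-t'}+2^{-t'}$, and these bounds sum to at most 3. Let $\Sigma$ be the sum of the values of $\delta$ up to time $t$. The initial control deviation is at most 1, so (4) gives $\Sigma\le1+3+\eta\Sigma$. Hence $\Sigma\le5$ for small $\eta$.

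The next control value is therefore within $5\eta$ of the correct midpoint. By (4), the total change in each logarithmic error is at most $2\eta\Sigma/\mu\le10\eta/\mu$. For small $\eta$ this proves the claim, with no dependence on $x$.

At time $x$ the point lies in an Exit box. The next step moves the control to the interval of the exit state. It puts the source within $\eta$ of $1/2$, so that this register holds 0 with error at most $1/20$. By (i) and (ii) it multiplies the receiver by a factor within $\eta$ of 1. That register then holds $\rho x$ with error at most $1/20+1/40+2\eta\le1/10$. These are the hypotheses for the next transfer, with the registers exchanged.

A transfer starting at $\mathsf{copy}_0$ moves $x$ to register 3 and exits from $\mathsf{copy}_{x\bmod M}$. If the program stops at $x$, the trajectory now lies in the Halt box. Otherwise the next transfer puts the correct integer $\rho_ix$ in register 2 and returns to $\mathsf{copy}_0$. Finally, (i) and (ii) show that the Halt box is mapped into itself. ∎

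### 5.2 Starting the Computation by Misconvergence

*Proof of Theorem 4.* Let $y^\circ$ be the point with $b=b_{\mathsf{copy}_0}$ whose registers hold $x_0$ and 0 exactly. From now on norms are taken in the coordinates $y$. Choose $\eta<a/4$ so small that Lemma 3 applies and every point within $\eta$ of $y^\circ$ is a starting point for $x_0$.

**Step 1: a waiting map and a launching map.** Near its machine box, each formula for $H$ maps into the open cube. It also preserves the planes $y_2=a$ and $y_3=a$ wherever it meets them. Glue these formulas with one further piece, in two ways.

- $H^{\rm w}$ acts on $W=[0,3a/4]^3$ by $y_k\mapsto2y_k(1-y_k/a)$.
- $H^{\rm l}$ is constantly $y^\circ$ on $C=[a/4,3a/4]^3$.

Both maps are admissible and preserve the two planes. Their functions $\Psi_k$ therefore have the form $(y_k-a)\Xi_k$ for $k=2,3$, with $\Xi_k$ smooth.

Approximate $\Psi_1,\Xi_2,\Xi_3$ in $C^2$ by rational polynomials that take the same values at the points $o_\sigma$. These values are rational, so a small Lagrange correction of any good rational approximation achieves this. We obtain admissible polynomial maps $\Phi^{\rm w},\Phi^{\rm l}$ within $\eta/3$ of $H^{\rm w},H^{\rm l}$ in $C^2$. The factor $y_k-a$ gives (ii), and the matched values give (iii).

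**Step 2: a clock.** The fourth coordinate will follow the admissible polynomial
$$h(y)=y+y(1-y)(a-y).$$
We have $h'>0$ on $[0,1]$, $h'(0)=1+a$, and $h'<1.1$ on $[0,2a]$. Also $h(y)>y$ on $(0,a)$ and $h(2a)<2a$.

Choose two disjoint closed rational intervals of positive length inside $(a/2,h(a/2))$, and call them *windows*. For each window $[\tau,\tau']$ take a rational polynomial $\theta:[0,1]\to[0,1]$ such that
$$\theta\,\|\Phi^{\rm l}-\Phi^{\rm w}\|_{C^2}<\eta/3\ \text{ on }[0,\tau],\qquad(1-\theta)\,\|\Phi^{\rm l}-\Phi^{\rm w}\|_{C^2}<\eta/3\ \text{ on }[\tau',1].$$
Writing $y=(y_1,y_2,y_3)$, form the admissible polynomial map
$$\Phi(y,y_4)=\big((1-\theta(y_4))\Phi^{\rm w}(y)+\theta(y_4)\Phi^{\rm l}(y),\ h(y_4)\big).$$
Apply Theorem 3 with $Z_1=\{b_\sigma:\sigma\neq\mathsf{halt}\}$, $Z_2=Z_3=\{a\}$ and $Z_4=\emptyset$. Use the same $D$ for both windows.

For large $N$, the map $B_Nf^N$ is within $\eta/3$ of $\Phi$ in $C^2$. Let $G$ denote its first three components, with $y_4$ held fixed. Then:

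(P1) For every $y_4$, $G$ is an $\eta$-copy of $H$. Conditions (ii) and (iii) hold exactly, by Theorem 3(b).

(P2) For $y_4\le\tau$, $G$ is within $\eta$ of $H^{\rm w}$ in $C^1$.

(P3) For $y_4\ge\tau'$, $G$ sends $C$ to within $\eta$ of $y^\circ$.

The population $\mathbf 0$ is balanced and has profile zero. Its fourth coordinate evolves by a one-variable polynomial $h_N$, which is the same for both windows and tends to $h$. Moreover $0<h_N(0)\le D\ell_N$, since a one can appear in block 4 only at a parameter that was never overwritten.

For large $N$, therefore, $h_N$ is increasing, $h_N'<1.2$ on $[0,2a]$, $h_N(2a)<2a$, and $h_N(y)>y$ on $[0,3a/4]$. Near zero the last inequality follows from $h_N(0)>0$ and $h_N'>1$. Also, $h_N(a/2)$ lies beyond both windows.

The sequence $y_4(t)$ thus increases, stays below $2a$, passes both windows, and has at most one term in their union. Select a window that it misses, and use the corresponding frequencies. Let $t_0$ be the first time with $y_4(t_0)>\tau$. Then $y_4(t_0)>\tau'$.

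**Step 3: the other blocks are ready in time.** From $h_N(y)\le D\ell_N+1.2y$ we get
$$\tau<y_4(t_0)\le5D\ell_N(1.2)^{t_0}. \tag{5}$$
In particular $t_0\to\infty$ as $N\to\infty$.

Before time $t_0$, property (P2) applies. It gives $0\le G_k\le a/2+\eta$ on $W$, so the trajectory stays in $W$. Integrating $\partial_kG_k$ from $y_k=0$ gives, on $W$,
$$G_k(y)\ge2y_k(1-y_k/a)-\eta y_k\ge\min(1.4\,y_k,\ a/4).$$

In generation 1, each block contains a one with probability at least $\ell_N/2$. The positive values of $f^N$ are bounded away from zero as $N\to\infty$. Hence $y_k(1)\ge c\,\ell_N$ for a constant $c>0$ independent of $N$, and
$$y_k(t_0)\ge\min\big(c\,\ell_N(1.4)^{t_0-1},\ a/4\big)\qquad(k=1,2,3).$$
By (5), $\ell_N(1.4)^{t_0}\ge\frac{\tau}{5D}(7/6)^{t_0}$, which tends to infinity. So $y(t_0)\in C$ for large $N$. By (P3), $y(t_0+1)$ is a starting point for $x_0$. By (P1), Lemma 3 governs all later generations.

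**Step 4: the three assertions.** The frequencies converge to positive limits as $N\to\infty$, so (3) gives (a) for large $N$. Take $N$ large enough that also $\ell_N<\varepsilon/2$.

If the program never halts, all four coordinates of the profile remain below $2a=\varepsilon/2$ forever. Lemma 2 then gives (b). If it halts, $y_1$ eventually remains above $1-a$. The share of ones at each parameter of block 1 is then at least $(1-\ell_N)(1-a)\ge1-\varepsilon$, which gives (c).

**Step 5: effectiveness.** The cutoffs can be chosen computable together with their derivatives, and the bounds on $\eta$ are explicit. The polynomials, $D$ and $N$ can then be found by search. Each requirement on them is a system of rational linear equations, a strict inequality between computable numbers, or a property of the finite rational trajectory up to time $t_0$. We have shown that each search terminates. ∎

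*Remark 1.* The same switchboard works for every sufficiently large $N$, with frequencies depending on $N$. If the input may be placed in the initial population, one fixed system suffices. Use a universal fraction program, and begin with a balanced population whose first three profile coordinates form a starting point. Property (P1) and Lemma 3 then apply at once.

*Remark 2.* On a switchboard with $n\ge2$, complementary grammars share no sentence. One term of each index $R_j$ therefore equals 1, and every $R_j>1$. By Theorem 2, the systems just constructed have a single attracting equilibrium for large $N$ once greediness is deleted. Their grammars, frequencies and maturation time are unchanged.

## 6 Conclusions

Learnability and the evolutionary criterion differ sharply in what it takes to apply them. On the switchboard the first is settled by the one-line estimate (3). The long-run form of the second contains the halting problem. Any fixed number of generations can be simulated, but no computable observation period certifies that an apparently stable language will remain so.

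The results also show what a historical test must specify. For triggering learners, independent parameters with freely chosen frequencies can imitate any finite record of parameter shares. A test of that theory needs independent evidence about usage. For blind learners with unlimited maturation and no inclusions among their languages, the matrix $A$ determines the fate of every mixed population, for any number of grammars from three upward.

Several restrictions should be kept in view. Populations are infinite and generations do not overlap. The undecidable systems are very large, and their frequencies satisfy exact equations. We make no claim that the computation survives sampling noise, or that it occurs with uniform frequencies or in the three- and five-parameter systems of Niyogi and Berwick. For blind learners we have not treated short maturation times, or finite maturation when some $R_j=1$. It remains to find linguistically motivated conditions on usage under which the predictions of triggering learners can be decided.
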